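\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\tfa}{\mathsf{ARL2FA}}
\newcommand{\pfi}{\mathsf{PFI}}
\newcommand{\dc}{\mathsf{DC}}
\newcommand{\add}{\mathsf{SADD}}
\newcommand{\wadd}{\mathsf{WADD}}
\newcommand{\hush}{\mathsf{HUSH}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wake}{\rightsquigarrow}
\newcommand{\tcen}{t_{\rm cen}}

\begin{document}
\title{First--Order Optimal Event Detection/Isolation\\ with Sleeping Radios in\\ Large Extent Wireless Sensor Networks}
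\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the quickest detection and isolation of a point event by a sensor network whose radios must stay off almost all the time before the event. The average run length to false alarm must be at least $\gamma$, the probability of false isolation must be at most $\alpha$ for every change time, and the pre--change duty cycle of each radio must be at most $1/\kappa$. {\em As $\ln\gamma$, $\ln(1/\alpha)$ and $\ln\kappa$ grow in proportion, we determine to first order the least delay that any distributed procedure can achieve at each event location.} The observations are independent and come from an exponential family with a compact parameter set. Each event must differ by a fixed margin from noise and from all events outside some isolation region. The network is either fixed, or has $\gamma^{o(1)}$ sensors and regions with local clusters of bounded size. The lower bound allows unlimited memory, messages and interaction among the nodes that are awake. In the resulting formula, a sensor that can afford to be awake contributes a Kullback--Leibler divergence, and every other sensor contributes a Hoeffding exponent through its silence. One procedure, with short reports and local fusion, attains the bound at all locations at once. For the Gaussian Boolean model, wake--up receivers reduce the optimal delay by a factor of at most $4$, and this factor is attained. Under path loss the factor can be arbitrarily large.
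\end{abstract}

\section{Introduction}
A wireless sensor network that watches for a crack or a leak spends nearly all its life waiting. That life is limited largely by the radios, which draw power when they listen as well as when they transmit. Premkumar, Kumar and Kuri \cite{pkk} studied how to detect and locate (or {\em isolate}) an event in a large extent network, where only nearby sensors feel the event. In their procedures $\mathsf{MAX}$, $\mathsf{ALL}$ and $\mathsf{HALL}$, a sensor says nothing until its own $\mathsf{CUSUM}$ statistic crosses a threshold. Energy motivates this design, but does not enter the optimisation. They bound the delay from above, and show for the Boolean sensing model that the bound has the same order as the centralised optimum.

Before the change, a $\mathsf{CUSUM}$ statistic exceeds a threshold $h$ with probability at most $e^{-h}$. The thresholds in \cite{pkk} are proportional to the logarithms of the error constraints. Such a network therefore operates in a regime where the time between a sensor's threshold crossings is a power of the time between false alarms. We ask: {\em how quickly can any distributed procedure detect and locate an event if its radios have to be this quiet?}

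Isolation makes this question different from pure detection. To place an event, it helps to know which sensors do {\em not} see it. Those sensors have no reason to wake up, and so they can deliver their evidence only by staying silent. The more rarely a sensor is allowed to speak, the less its silence proves. We compute this trade--off exactly, to first order.

\subsection{Discussion of Related Literature}
Centralised change detection/isolation goes back to Nikiforov \cite{nik95}, with further lower bounds and procedures by Lai \cite{lai00} and Tartakovsky \cite{tar08}. Nikiforov \cite{nik03} gave a lower bound on the delay when false isolation is constrained at every change time. Warner and Fellouris \cite{wf} showed that pre--change data can make the false isolation probability of standard procedures large, and discussed the difficulty of controlling it for all change times. The analysis in \cite{pkk} controls it for a change at time $1$.

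For detection without isolation, Mei \cite{mei} showed that one--bit local decisions attain the centralised delay to first order. Fellouris and Moustakides \cite{fm}, Banerjee and Veeravalli \cite{bv}, and Ren et al.\ \cite{ren} showed that this remains possible with infrequent communication or sampling. In these results the rate is fixed or decreases slowly, and no first--order price is paid. Censoring sensors, whose silence is informative, were studied for fixed sample sizes in \cite{rago} and \cite{tay}. We know of no earlier characterisation of the detection/isolation delay when the duty cycle decays as a power of the error constraints.

We use several known ideas. The exponent attached to silence, and tests built on empirical divergences, are due to Hoeffding \cite{hoeffding}. Choosing an unfavourable change time and then changing measure is the method of Lai \cite{lai98}. The minimum over several acceptable answers has a counterpart in \cite{dk}. To condition on the absence of false alarms, we use the induction behind the Lov\'asz local lemma \cite{el}.

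\subsection{Summary of Contributions}
All results are for the model of Section~\ref{sec:model}, under Assumptions A1 and A2 and in the regime \eqref{eq:regime}.
\begin{enumerate}
\item In Section~\ref{sec:problem}, we add a radio duty cycle constraint to the detection/isolation problem. We prove a lower bound on the delay at each location, valid for all distributed procedures, including interactive, randomised and time--varying ones (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:proc}, we propose a procedure, $\hush$, that meets all three constraints and attains this bound at every location (Theorem~\ref{thm:main}). Its false isolation guarantee holds for every change time.
\item We obtain the exact first--order value of wake--up receivers (Corollaries~\ref{cor:wake} and~\ref{cor:bool}). With them, the centralised delay is attainable up to a critical duty cycle exponent. Without them, an arbitrarily small exponent can already increase the delay, in proportion to the square root of that exponent (Section~\ref{sec:num}).
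\end{enumerate}

\section{System Model}\label{sec:model}
There are $n$ time--synchronised sensors and a base station. Sensor $s$ observes $X_k^{(s)}$ in slot $k=1,2,\ldots$.

\subsection{Change/Event Model}
The observation densities belong to an exponential family
\[
f_\theta(x)=\exp\{\theta^{\top}\phi(x)-\psi(\theta)\}f_0(x),\qquad \theta\in\Theta .
\]
The set $\Theta\subset\mathbb{R}^d$ is compact and convex, and contains $0$. We assume that $\psi$ is finite in a neighbourhood of $\Theta$, and that its Hessian is positive definite on $\Theta$. The Kullback--Leibler divergence of $f_\theta$ from $f_{\theta'}$ is
\[
K(\theta,\theta')=(\theta-\theta')^{\top}\nabla\psi(\theta)-\psi(\theta)+\psi(\theta'),
\]
and we write $I(\theta):=K(\theta,0)$. On $\Theta\times\Theta$, the function $K$ is Lipschitz and satisfies $k_0|\theta-\theta'|^2\leq K(\theta,\theta')\leq\bar K$ for some constants $k_0,\bar K>0$. The family may describe Gaussian observations, Poisson counts, or laws on a finite alphabet with probabilities bounded away from zero.

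An event occurs at an unknown time $T\geq1$ and an unknown location $\ell$ in the region of interest $\cA$. All observations are independent. The density of $X_k^{(s)}$ is $f_0$ for $k<T$, and $f_{\theta_s(\ell)}$ for $k\geq T$. The maps $\theta_s:\cA\to\Theta$ are known, and no regularity is required of them. We denote the resulting law by $\PP_{T,\ell}$, and the law with no event by $\PP_\infty$. Put
\[
I_s(\ell):=I(\theta_s(\ell)),\qquad K_s(\ell,\ell'):=K(\theta_s(\ell),\theta_s(\ell')).
\]

\begin{example}\label{ex:gauss}
In the Gaussian model of \cite{pkk}, the noise has variance $\sigma^2$, and an event at distance $x$ shifts the mean by $h_e\rho(x)$. Here $\phi$ is the identity, $\Theta=[0,h_e/\sigma^2]$, and $\theta_s(\ell)=h_e\rho(x)/\sigma^2$. The {\bf Boolean model} has $\rho(x)=\mathbf{1}\{x\leq r_d\}$. For the {\bf path--loss model} we take $\rho(x)=\min\{1,x^{-\nu}\}$ with $\nu>0$.
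\end{example}

\subsection{Isolation Regions and Clusters}
We are given regions $\cB_1,\ldots,\cB_N\subseteq\cA$, which may overlap. Declaring region $j$ is correct if $\ell\in\cB_j$. Let $\cN(\ell):=\{s:\theta_s(\ell)\neq0\}$ be the set of sensors affected by an event at $\ell$. The {\em cluster} $\cC_j$ is the union of all sets $\cN(\ell')$ that intersect $\cN(\ell)$ for some $\ell\in\cB_j$. We fix constants $\delta_0>0$ and $m$, and assume the following.
\begin{enumerate}
\item[A1.] For every $\ell$, we have $\max_s|\theta_s(\ell)|\geq\delta_0$, and there is a $j$ such that $\max_s|\theta_s(\ell)-\theta_s(\ell')|\geq\delta_0$ for all $\ell'\notin\cB_j$.
\item[A2.] Every cluster has at most $m$ sensors.
\end{enumerate}
By A1, each $\ell$ lies in some region. Hence $|\cN(\ell)|\leq m$.

\noindent{\bf Remark:} A1 holds for the influence regions of \cite{pkk} in both models of Example~\ref{ex:gauss}, when the sensors detection--cover $\cA$. Indeed, if $\ell'$ is outside the influence region of the sensors that cover $\ell$, then one of those sensors receives a weaker signal from $\ell'$, by a fixed margin. A2 holds for every fixed network, with $m=n$. It also holds uniformly over networks of any size if the sensing range, the diameters of the regions, and the local sensor density are bounded. Path loss with unbounded range is therefore covered for fixed networks.

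\subsection{Radio Model}
After sampling in a slot, each sensor decides whether to switch its radio on. It may use its own observations, whatever it heard in earlier slots, the clock, and randomness shared by all nodes.

Some sensors may carry wake--up receivers \cite{gu}. We describe these by a reflexive and transitive relation $\wake$: a sensor $s$ that is on may switch on any $s'$ with $s\wake s'$. Transitivity accounts for relayed calls. The extreme cases are {\em no wake--up}, where $s\wake s'$ only if $s'=s$, and {\em full wake--up}, where $s\wake s'$ for all $s,s'$.

The base station is always on. In each slot, it may exchange any amount of information, without error, with the sensors that are on, and these sensors may do the same among themselves. A sensor that is off sends and hears nothing. At the end of some slot $\tau$, the base station stops and declares a region $L$. A {\em procedure} is any choice of all these rules. Sensing and computation are not charged.

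\section{Problem Formulation}\label{sec:problem}
\begin{definition}
The {\bf average run length to false alarm} and the {\bf probability of false isolation} are
\[
\tfa:=\EE_\infty[\tau],\qquad
\pfi:=\sup_{\ell\in\cA}\ \sup_{T\geq1}\ \PP_{T,\ell}\{\tau<\infty,\ \ell\notin\cB_L\mid\tau\geq T\}.
\]
\end{definition}
\begin{definition}
Let $R_s(k)$ count the slots up to $k$ in which sensor $s$ is on. The {\bf duty cycle} is
\[
\dc:=\max_s\ \limsup_{J\to\infty}\frac{\EE_\infty[R_s(\tau\wedge J)]}{\EE_\infty[\tau\wedge J]} .
\]
\end{definition}
When $\tfa$ is finite, $\dc$ is the largest long--run fraction of time for which a radio is on, if the procedure restarts after each false alarm.
\begin{definition}
The {\bf delays} at $\ell$, in the senses of Pollak \cite{pollak} and Lorden \cite{lorden}, are
\[
\add_\ell:=\sup_{T\geq1}\EE_{T,\ell}[\tau-T\mid\tau\geq T],\qquad
\wadd_\ell:=\sup_{T\geq1}\operatorname{ess\,sup}\EE_{T,\ell}[(\tau-T)^+\mid\cG_T].
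\]
Here $\cG_T$ is generated by the shared randomness and all observations before slot $T$.
\end{definition}
Suprema of conditional quantities are over those $T$ with $\PP_\infty\{\tau\geq T\}>0$. Clearly $\add_\ell\leq\wadd_\ell$.

Let $\Pi$ be the class of procedures with $\tfa\geq\gamma$, $\pfi\leq\alpha$ and $\dc\leq1/\kappa$. We wish to minimise the delay over $\Pi$ as a parameter $c\to\infty$, with
\begin{equation}\label{eq:regime}
\ln\gamma\sim ac,\qquad \ln(1/\alpha)\sim bc,\qquad \ln\kappa\sim wc,\qquad \ln(nN)=o(c).
\end{equation}
Here $a,b>0$ and $w\geq0$ are fixed. By $w=0$ we mean $\kappa=1$, which is the unconstrained, centralised problem. The network may change with $c$, subject to A1 and A2 with the same family and the same $\delta_0$ and $m$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the location, the change time and the procedure.

\subsection{A Lower Bound for All Distributed Procedures}
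For $t>0$, define the set of {\em vocal} sensors
\[
\cV_t(\ell):=\{s':\ s\wake s'\text{ for some $s$ with } tI_s(\ell)\geq w\}.
\]
For $u\geq0$, define the {\em silence exponent}
\begin{equation}\label{eq:H}
H_w(u,\theta'):=\min\{uK(\vartheta,\theta'):\ \vartheta\in\Theta,\ uI(\vartheta)\leq w\}.
\end{equation}
For $0\leq u\leq t$, put
\begin{align}
\Phi_t(\ell)&:=t\sum_{s\in\cV_t(\ell)}I_s(\ell),\label{eq:Phi}\\
\Psi_t(\ell,\ell',u)&:=\sum_{s\in\cV_t(\ell)}\big[(t-u)I_s(\ell)+uK_s(\ell,\ell')\big]
+\sum_{s\notin\cV_t(\ell)}H_w(u,\theta_s(\ell')).\label{eq:Psi}
\end{align}
\begin{definition}
A time $t$ is {\bf feasible} for $\ell$ with region $j$ if
\begin{equation}\label{eq:feasible}
\Phi_t(\ell)\geq a\quad\text{and}\quad\Psi_t(\ell,\ell',u)\geq b\quad\text{for all }\ell'\notin\cB_j,\ 0\leq u\leq t .
\end{equation}
Let $t^*(\ell)$ be the infimum of the times that are feasible for $\ell$ with some region.
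\end{definition}

To interpret this, suppose that the event occurred at $\ell$, $tc$ slots ago. A sensor can justify waking up on its own only if its data have become as unlikely as $1/\kappa$ under noise. This requires $tI_s(\ell)\geq w$. The quantity $c\Phi_t$ is then the available evidence against the absence of an event. The quantity $c\Psi_t$ is the evidence against a rival explanation, namely an event at $\ell'$ only $uc$ slots ago. The last sum in \eqref{eq:Psi} measures how unlikely it is, under the rival, that the other sensors would have stayed asleep.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] There are constants $0<t_{\min}\leq t_{\max}<\infty$, depending only on the family and on $\delta_0,m,a,b,w$, such that $t_{\min}\leq t^*(\ell)\leq t_{\max}$ for all $\ell$.
\item[(ii)] If $t$ is feasible for $\ell$ with region $j$, then $\ell\in\cB_j$, and \eqref{eq:feasible} remains true when the sums in \eqref{eq:Phi} and \eqref{eq:Psi} are restricted to $\cC_j$.
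\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:prelim}.\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Under A1, A2 and \eqref{eq:regime}, every procedure in $\Pi$ satisfies
\[
\add_\ell\geq(t^*(\ell)-o(1))\,c\qquad\text{for every }\ell\in\cA.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\section{A Distributed Change Detection/Isolation Procedure}\label{sec:proc}
We now construct a procedure that attains this bound. A1, A2 and \eqref{eq:regime} are assumed throughout the section.

\subsection{The $\hush$ Procedure}
Set
\[
\beta:=\lceil c^{2/3}\rceil,\qquad M:=\lceil c^{1/2}\rceil,\qquad \Delta:=c^{3/4}+\ln(nN).
\]
Divide time into blocks of $\beta$ slots, so that block $i$ ends with slot $i\beta$. Choose a set $\Theta_c\subset\Theta$ of $O(\beta^{2d})$ points that contains $0$ and comes within $\beta^{-2}$ of every point of $\Theta$.

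At the end of block $i$, sensor $s$ computes the maximum likelihood estimate over $\Theta$ from that block alone. It rounds the estimate to a nearest point $Y_{s,i}\in\Theta_c$, which we call a {\em symbol}. Put $Y_{s,i}=0$ for $i\leq0$. The {\em window at $i$} consists of blocks $i-M+1,\ldots,i$.

\noindent{\em Local decision rule.} Let $h_0:=\ln\kappa+\Delta$ if $w>0$, and $h_0:=0$ if $w=0$. Sensor $s$ is {\em alert} at $i$ if
\begin{equation}\label{eq:alert}
\beta\sum_{i'=i-M+1}^{i}I(Y_{s,i'})\geq h_0 .
\end{equation}
An alert sensor stays on during block $i+1$. It also wakes, for that block, each sensor that shares a cluster with it and that it is able to wake. Every sensor that is on {\em reports} its $M$ symbols from the window at $i$. A report has $O(c^{1/2}\ln c)$ bits, which is much less than one bit per slot.

\noindent{\em Fusion rule.} Fix a region $j$. Consider arrays $y=(y_{s,i'})$ with entries in $\Theta_c$, indexed by the sensors of $\cC_j$ and the blocks of the window at $i$. Call $y$ {\em compatible} if it agrees with all reports, and $\beta\sum_{i'}I(y_{s,i'})<h_0$ for each $s$ that did not report. The true array is always compatible. For $0\leq v\leq M$ and $\ell'\in\cA$, define
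\[
D(y;v,\ell'):=\beta\sum_{s\in\cC_j}\Bigg[\sum_{i'=i-M+1}^{i-v}I(y_{s,i'})+\sum_{i'=i-v+1}^{i}K(y_{s,i'},\theta_s(\ell'))\Bigg].
\]
For $v=0$ this does not depend on $\ell'$, and we write it as $D_0(y)$. Region $j$ {\em passes at $i$} if every compatible $y$ satisfies
\begin{equation}\label{eq:test}
D_0(y)\geq\ln\gamma+\Delta\quad\text{and}\quad D(y;v,\ell')\geq\ln(1/\alpha)+\Delta\quad\text{for all }0\leq v\leq M,\ \ell'\notin\cB_j .
\end{equation}
Let $\iota$ be the first $i\geq1$ at which some region passes. The procedure stops at $\tau:=(\iota+1)\beta$ and declares the passing region of least index.

\noindent{\bf Remark:} The test for region $j$ involves only $\cC_j$. It cannot pass without a report from that cluster, since the zero array would then be compatible. A reporting sensor can therefore run the test and send the alarm to the base station. The rule \eqref{eq:alert} does not use the sensing model or the positions of the sensors.

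\subsection{Average Run Length to False Alarm and Duty Cycle}
\begin{theorem}\label{thm:arl}
For all large $c$, $\hush$ satisfies $\tfa\geq\gamma$ and $\dc\leq1/\kappa$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:arl}.\end{IEEEproof}

\subsection{Detection Delay}
\begin{theorem}\label{thm:delay}
$\hush$ satisfies $\wadd_\ell\leq(t^*(\ell)+o(1))\,c$ for every $\ell\in\cA$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:delay}.\end{IEEEproof}

\subsection{Probability of False Isolation}
\begin{theorem}\label{thm:pfi}
For all large $c$, $\hush$ satisfies $\pfi\leq\alpha$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:pfi}.\end{IEEEproof}

\subsection{Asymptotic Optimality}
Theorems~\ref{thm:lower}--\ref{thm:pfi} together give the main result.
\begin{theorem}\label{thm:main}
Under A1, A2 and \eqref{eq:regime}, for any wake--up relation and uniformly in $\ell\in\cA$,
\[
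\inf_{\Pi}\add_\ell=(t^*(\ell)+o(1))\,c,\qquad \inf_{\Pi}\wadd_\ell=(t^*(\ell)+o(1))\,c .
\]
$\hush$ belongs to $\Pi$ for large $c$ and attains both expressions at all locations simultaneously. In particular, the optimal delay for the worst location is $(\sup_\ell t^*(\ell)+o(1))\,c$.
\end{theorem}

Write $I_\Sigma(\ell):=\sum_sI_s(\ell)$ and $K_\Sigma(\ell,\ell'):=\sum_sK_s(\ell,\ell')$, and define
\[
\tcen(\ell):=\max\left\{\frac{a}{I_\Sigma(\ell)},\ \min_j\sup_{\ell'\notin\cB_j}\frac{b}{\min\{I_\Sigma(\ell),K_\Sigma(\ell,\ell')\}}\right\},
\]
where an empty supremum is $0$ and $b/0=\infty$.

\begin{corollary}\label{cor:wake}
If $w=0$, then $t^*(\ell)=\tcen(\ell)$. With full wake--up and any $w\geq0$,
\[
t^*(\ell)=\max\Big\{\tcen(\ell),\ \frac{w}{\max_sI_s(\ell)}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
If $t\max_sI_s(\ell)<w$, then no sensor is vocal and $\Phi_t(\ell)=0$. Otherwise, in both cases, all sensors are vocal. Then $\Psi_t$ is affine in $u$, with end values $tI_\Sigma(\ell)$ and $tK_\Sigma(\ell,\ell')$.
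\end{IEEEproof}

Thus, with full wake--up, the duty cycle constraint is free to first order exactly when $w\leq\tcen(\ell)\max_sI_s(\ell)$. For finitely many hypotheses, each forming its own region, and $b\leq a$, the quantity $\max_\ell\tcen(\ell)$ is Nikiforov's bound \cite{nik03}. For $b>a$ the term $b/I_\Sigma(\ell)$ can matter as well. It arises because the rival event may have occurred just before the alarm.

We next consider networks without wake--up receivers. In Example~\ref{ex:gauss}, the silence exponent \eqref{eq:H} is
\[
H_w(u,\theta')=\big(\sqrt{uI(\theta')}-\sqrt w\,\big)_+^2 ,
\]
where $(z)_+:=\max\{z,0\}$. For the Boolean model, write $I_1:=h_e^2/(2\sigma^2)$ and
\[
n_0:=|\cN(\ell)\cap\cN(\ell')|,\qquad n_-:=|\cN(\ell)\setminus\cN(\ell')|,\qquad n_+:=|\cN(\ell')\setminus\cN(\ell)| .
\]

\begin{corollary}\label{cor:bool}
Consider the Gaussian Boolean model with no wake--up and $w>0$. A time $t$ can be feasible only if $x:=tI_1\geq w$. In that case $\Phi_t(\ell)=|\cN(\ell)|x$, and
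\begin{equation}\label{eq:bool}
\min_{0\leq u\leq t}\Psi_t(\ell,\ell',u)=
\begin{cases}
n_-x+n_+(\sqrt x-\sqrt w)^2, & \text{if }(n_+-n_0)\sqrt x\leq n_+\sqrt w,\\[1mm]
(n_0+n_-)x-\dfrac{n_0n_+}{n_+-n_0}\,w, & \text{otherwise.}
\end{cases}
\end{equation}
Moreover,
\begin{equation}\label{eq:four}
t^*(\ell)\leq\Big(\sqrt{\tcen(\ell)}+\sqrt{w/I_1}\Big)^2\leq4\max\{\tcen(\ell),w/I_1\}.
\end{equation}
Hence full wake--up reduces the first--order delay by a factor of at most $4$.
\end{corollary}
\begin{IEEEproof}
No sensor is vocal if $x<w$. For $x\geq w$ we have $\cV_t(\ell)=\cN(\ell)$. With $z:=uI_1$ and $g(z):=(\sqrt z-\sqrt w)_+^2$,
\[
\Psi_t=(n_0+n_-)(x-z)+n_-z+n_+g(z).
\]
This is convex in $z$. If $n_+\leq n_0$, it is non--increasing. If $n_+>n_0$, it has an unconstrained minimum at $\sqrt z=n_+\sqrt w/(n_+-n_0)$. This gives \eqref{eq:bool}.

Now let $x_0:=\tcen(\ell)I_1$ and $x:=(\sqrt{x_0}+\sqrt w)^2$, so that $g(x)=x_0$. The function $g$ is non--decreasing and $1$--Lipschitz, with $g(0)=0$. Hence, for $0\leq z\leq x$,
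\[
\Psi_t\geq(n_0+n_-)(x_0-g(z))+(n_-+n_+)g(z).
\]
The right side is the centralised expression at $(x_0,g(z))$. It is at least $b$ for all rivals of the region that attains $\tcen(\ell)$. Also $|\cN(\ell)|x\geq a$. So $x/I_1$ is feasible, which proves \eqref{eq:four}. The last claim follows from Corollary~\ref{cor:wake}.
\end{IEEEproof}

In the second case of \eqref{eq:bool}, a least favourable rival change time lies strictly between the true change and the alarm. This can decide the answer. Suppose that $\cN(\ell)=\{1\}$, that the only rival affects $\{1,2,3\}$, and that $b=8w\geq a$. Then $t^*(\ell)I_1=10w$. The end points $u=t$ and $u=0$ alone would give only $9w$ and $8w$.

\begin{example}
Under path loss there is no bound like \eqref{eq:four}. Let $\cA=\cB_1$ be a single point. Place one sensor there, with divergence $1$. Place at least $\epsilon^{-2}$ sensors on a surrounding circle where the divergence has fallen to $\epsilon<1$, and take $a=w/\epsilon$. With full wake--up, $t^*=w$. With no wake--up, only the central sensor can be vocal for $t<w/\epsilon$, and so $t^*\geq w/\epsilon$.
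\end{example}

\section{Numerical Results}\label{sec:num}
We evaluate $t^*$ for the seven--sensor hexagonal deployment of \cite{pkk}, with the Gaussian Boolean model. The values below come from the formulas, not from simulation.

Six detection subregions are covered by the central sensor and two adjacent outer sensors. The other six are covered by the central sensor and three consecutive outer sensors. Suppose first that the event must be isolated to its own subregion, and that there is no wake--up.

For a three--sensor subregion, the hardest rival adds one sensor, so that $(n_0,n_-,n_+)=(3,0,1)$. This rival can be rejected only through silence. Every rival with $n_-\geq1$ has $\Psi_t\geq x$, and is easier to reject. For a four--sensor subregion, all rivals have $n_-\geq1$, and the hardest has $(n_0,n_-,n_+)=(3,1,0)$. Therefore
\[
t^*I_1=\begin{cases}\max\{a/3,\ (\sqrt b+\sqrt w)^2\}&\text{in a three--sensor subregion},\\ \max\{a/4,\ b,\ w\}&\text{in a four--sensor subregion}.\end{cases}
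\]
With full wake--up, the worst location has $t^*I_1=\max\{a/3,b,w\}$. Table~\ref{tab} compares the two cases. The factor $4$ in Corollary~\ref{cor:bool} is attained at $w=b$.

\begin{table}[t]
\centering
\caption{The coefficient $I_1\sup_\ell t^*(\ell)$ for isolation to a detection subregion, with $a=3$ and $b=1$}
\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$w$ & $0$ & $0.01$ & $0.25$ & $1$ & $4$\\\hline
No wake--up & $1$ & $1.21$ & $2.25$ & $4$ & $9$\\\hline
Full wake--up & $1$ & $1$ & $1$ & $1$ & $4$\\\hline
\end{tabular}
\end{table}

For $a\leq3b$, the optimal delay for the worst location without wake--up is asymptotic to
\[
\frac{\big(\sqrt{\ln(1/\alpha)}+\sqrt{\ln\kappa}\,\big)^2}{I_1}.
\]
Thus a duty cycle exponent that is $1\%$ of the isolation exponent increases the delay by $21\%$.

Suppose instead that it is enough to name an influence region, as in \cite{pkk}. When a subregion names its own influence region, every rival has $n_-\geq1$. For an event in a four--sensor subregion, every correct declaration leaves a rival with $(n_0,n_-,n_+)=(3,1,0)$. Hence the worst location has $t^*I_1=\max\{a/3,b,w\}$, with or without wake--up. In this deployment, wake--up receivers improve the worst--case delay only for the finer isolation requirement.

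\section{Conclusion}
We have found the first--order optimal delay of distributed event detection/isolation under constraints on false alarm, false isolation and radio duty cycle. The result holds for independent exponential family observations, under A1, A2 and \eqref{eq:regime}. A single local procedure attains the optimum at every location. The formula identifies which sensors can be heard, what the silence of the others is worth, and how much wake--up receivers can save.

The analysis is asymptotic, and $\hush$ has not been tuned for moderate error constraints. Its fusion test also needs more computation than a $\mathsf{CUSUM}$ comparison. Lower--order terms, correlated noise and lossy links are not treated here.

\appendices

\section{Preliminary Lemmas}\label{app:prelim}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:basic}]
(i) Since $\Phi_t(\ell)\leq tm\bar K$, we have $t^*(\ell)\geq a/(m\bar K)$.

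For the upper bound, take $j$ from A1. Let $t$ be so large that $I(\vartheta)\leq2w/t$ implies $|\vartheta|\leq\delta_0/4$. Every non--vocal sensor then has $|\theta_s(\ell)|\leq\delta_0/4$. So a sensor with $|\theta_s(\ell)|\geq\delta_0$ is vocal. This gives $\Phi_t\geq k_0\delta_0^2t$, and $\Psi_t\geq k_0\delta_0^2t/2$ for $u\leq t/2$.

For $u>t/2$ and $\ell'\notin\cB_j$, choose $s$ with $|\theta_s(\ell)-\theta_s(\ell')|\geq\delta_0$. If $s$ is vocal, its term in $\Psi_t$ is at least $k_0\delta_0^2t/2$. Otherwise $|\theta_s(\ell')|\geq3\delta_0/4$, while the minimiser in \eqref{eq:H} has norm at most $\delta_0/4$. Its term is then at least $k_0\delta_0^2t/8$. Thus $t$ is feasible if also $t\geq8\max\{a,b\}/(k_0\delta_0^2)$.

(ii) For a non--vocal $s$, the choice $\vartheta=\theta_s(\ell)$ is allowed in $H_w(t,\theta_s(\ell))$. Hence $\Psi_t(\ell,\ell,t)=0$, which forces $\ell\in\cB_j$. So $\cN(\ell)\subseteq\cC_j$, and the restriction does not change $\Phi_t$.

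Let $\ell'\notin\cB_j$. If $\cN(\ell')$ intersects $\cN(\ell)$, then both sets lie in $\cC_j$, and all terms outside $\cC_j$ vanish. If the two sets are disjoint, then $K_s(\ell,\ell')=I_s(\ell)$ for $s\in\cN(\ell)$. The vocal sensors of $\cN(\ell)$ alone then contribute $\Phi_t(\ell)=\Psi_t(\ell,\ell',0)\geq b$.
\end{IEEEproof}

We call a quantity {\em exponentially small} if it is at most $e^{-\eta c}$ for all large $c$, with $\eta>0$ independent of the location, the change time and the procedure.

\begin{lemma}\label{lem:com}
Under each of two laws $\QQ$ and $\PP$, let $O(c)$ designated observations be independent, with parameters in $\Theta$, and independent of all other variables. Suppose that the other variables have the same law under $\QQ$ and $\PP$. If the divergence of $\QQ$ from $\PP$ is at most $xc$, then for each fixed $\zeta>0$ and every event $E$,
\[
\QQ(E)\leq e^{(x+\zeta)c}\,\PP(E)+\text{an exponentially small term}.
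\]
\end{lemma}
\begin{IEEEproof}
The log likelihood--ratio $Z$ is a sum of $O(c)$ independent terms of the form $(\theta-\theta')^{\top}\phi(X)-\psi(\theta)+\psi(\theta')$. Its mean under $\QQ$ is at most $xc$. Since $\psi$ is smooth near the compact set $\Theta$, each centred term has log moment generating function $O(\lambda^2)$ for small $\lambda>0$. Thus
\[
\QQ\{Z>(x+\zeta)c\}\leq\exp(-\lambda\zeta c+O(c\lambda^2)),
\]
which is exponentially small for a small fixed $\lambda$. On the complementary event, $d\QQ/d\PP\leq e^{(x+\zeta)c}$.
\end{IEEEproof}

\begin{lemma}\label{lem:symbols}
\begin{enumerate}
\item[(i)] If a block is i.i.d.\ with parameter $\theta\in\Theta$, its symbol $Y$ satisfies $\PP\{Y=y\}\leq Ce^{-\beta K(y,\theta)}$ for all $y\in\Theta_c$, where $C$ is a constant.
\item[(ii)] For at most $mM$ independent blocks of this kind, with parameters $\theta_e$ and symbols $Y_e$,
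\[
\PP\Big\{\beta\sum_eK(Y_e,\theta_e)\geq x\Big\}\leq\exp\big(-x+O(c^{1/2}\ln c)\big).
\]
\item[(iii)] For any $y_1,\ldots,y_v\in\Theta$, there is a $\vartheta\in\Theta$ such that $vK(\vartheta,\theta)\leq\sum_iK(y_i,\theta)$ for all $\theta\in\Theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $z\in\mathbb{R}^d$, let $\hat\theta=\hat\theta(z)$ maximise $\theta^{\top}z-\psi(\theta)$ over $\Theta$. Convexity of $\Theta$ gives $(\hat\theta-\theta)^{\top}(z-\nabla\psi(\hat\theta))\geq0$ for all $\theta\in\Theta$. Equivalently,
\begin{equation}\label{eq:pyth}
(\hat\theta-\theta)^{\top}z-\psi(\hat\theta)+\psi(\theta)\geq K(\hat\theta,\theta).
\end{equation}

(i) Let $z$ be the block average of $\phi(X)$. On $\{Y=y,\ |z|\leq\beta\}$ we have $|y-\hat\theta(z)|\leq\beta^{-2}$. By \eqref{eq:pyth}, the block log likelihood--ratio of $y$ against $\theta$ is then at least $\beta K(y,\theta)-O(1)$. So this event has probability $O(e^{-\beta K(y,\theta)})$. A Chernoff bound in each coordinate gives $\PP\{|z|>\beta\}\leq e^{-\eta\beta^2+O(\beta)}$ for some $\eta>0$, and this is $O(e^{-\beta\bar K})$.

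(ii) Multiply the bounds in (i), and sum over the at most $|\Theta_c|^{mM}$ possible lists of symbols.

(iii) Let $z:=v^{-1}\sum_i\nabla\psi(y_i)$ and $\vartheta:=\hat\theta(z)$. Since $K(y_i,\vartheta)\geq0$,
\[
K(y_i,\theta)\geq K(y_i,\theta)-K(y_i,\vartheta)=(\vartheta-\theta)^{\top}\nabla\psi(y_i)-\psi(\vartheta)+\psi(\theta).
\]
Average over $i$ and apply \eqref{eq:pyth}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\epsilon\in(0,1)$, a location $\ell$ and a procedure in $\Pi$. Put
\[
t_1:=(1-\epsilon)t^*(\ell),\qquad t:=(1-\epsilon)t_1,\qquad W:=\lfloor tc\rfloor .
\]
The time $t_1$ is not feasible. Let $\cV:=\cV_{t_1}(\ell)$, and let $\cU$ be the set of the remaining sensors. We will find a $T$ for which
\begin{equation}\label{eq:goal}
\PP_{T,\ell}\{\tau<T+W\mid\tau\geq T\}=o(1).
\end{equation}
This gives $\add_\ell\geq((1-\epsilon)^2t^*(\ell)-o(1))c$. Since $t^*\leq t_{\max}$ and $\epsilon$ is arbitrary, the theorem follows.

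\subsection{Choosing the Change Time}
Define
\begin{align*}
p_1(T)&:=\PP_\infty\{\tau<T+W\mid\tau\geq T\},\\
p_2(T)&:=\PP_\infty\{\text{some radio is on in a slot $k\leq\tau$ with }T\leq k<T+W\mid\tau\geq T\}.
\end{align*}
Take $J\geq W$ so large that $\EE_\infty[\tau\wedge J]\geq\gamma/2$, and $\EE_\infty[R_s(\tau\wedge2J)]\leq(2/\kappa)\EE_\infty[\tau\wedge2J]$ for every $s$. Each slot lies in at most $W$ of the intervals $[T,T+W)$, and $\tau\wedge2J\leq2(\tau\wedge J)$. Hence
\begin{align*}
\sum_{T\leq J}\PP_\infty\{\tau\geq T\}\,p_1(T)&\leq W\leq\frac{2W}{\gamma}\EE_\infty[\tau\wedge J],\\
\sum_{T\leq J}\PP_\infty\{\tau\geq T\}\,p_2(T)&\leq W\sum_s\EE_\infty[R_s(\tau\wedge2J)]\leq\frac{4nW}{\kappa}\EE_\infty[\tau\wedge J].
\end{align*}
The weights $\PP_\infty\{\tau\geq T\}$ sum to $\EE_\infty[\tau\wedge J]$. So some $T$ of positive weight has $\gamma p_1(T)+\kappa p_2(T)\leq6nW$. Fix this $T$. Then
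\begin{equation}\label{eq:p12}
p_1\leq e^{-ac+o(c)},\qquad p_2\leq e^{-wc+o(c)} .
\end{equation}
For the rest of this appendix, all laws are conditioned on $\{\tau\geq T\}\in\cG_T$. They all have the same restriction to $\cG_T$.

\subsection{The Sensors in $\cU$ Stay Asleep}
Call a law $\QQ$ {\em admissible} if the observations in slots $T,\ldots,T+W-1$ are independent of each other and of $\cG_T$, with deterministic parameters in $\Theta$ such that:
\begin{itemize}
\item each $s\in\cV$ has parameter $\theta_s(\ell)$ throughout;
\item for each $s\in\cU$, the values of $I$ at its $W$ parameters sum to at most $(1-\epsilon)wc$;
\item at most $2m$ sensors ever have a non--zero parameter.
\end{itemize}
The law $\PP_{T,\ell}$ is admissible, because $t_1I_s(\ell)<w$ for $s\in\cU$.

Let $\sigma_s$ be the first slot $k\geq T$ in which $s$ would switch itself on, had it been off in slots $T,\ldots,k-1$. This is a function of $\cG_T$ and of the observations of $s$ alone. Put $\sigma_\cU:=\min_{s\in\cU}\sigma_s$. We claim that, for every admissible $\QQ$,
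\begin{equation}\label{eq:asleep}
\QQ\{\sigma_\cU<T+W\}\ \text{is exponentially small.}
\end{equation}
There is nothing to prove if $\cU$ is empty. So suppose that $\cU$ is non--empty, which implies $w>0$.

Let $\tau_0$ be the slot in which the base station would stop if every radio were off from $T$ onwards. The event $\Gamma:=\{\tau_0\geq T+W\}$ belongs to $\cG_T$. Before the slot $\sigma:=\min_s\sigma_s$, where the minimum is over all sensors, the actual run agrees with this all--off run. If $\sigma\leq\tau_0$, then a radio is on in slot $\sigma\leq\tau$. If $\sigma>\tau_0$, then $\tau=\tau_0$. Therefore
\begin{equation}\label{eq:Gamma}
\PP_\infty(\Gamma\cap\{\sigma<T+W\})\leq p_2,\qquad \PP_\infty(\Gamma^c)\leq p_1+p_2 .
\end{equation}

The second bound also holds under $\QQ$. Consider the sensors of $\cU$ whose parameters under $\QQ$ are all zero. Their observations and $\cG_T$ have the same joint law as under $\PP_\infty$. So the $\QQ$--probability that $\Gamma$ occurs and one of them has $\sigma_s<T+W$ is at most $p_2$.

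For each of the at most $2m$ other sensors of $\cU$, apply Lemma~\ref{lem:com} to the observations of that sensor alone. This gives
\[
\QQ(\Gamma\cap\{\sigma_s<T+W\})\leq e^{(1-\epsilon/2)wc}p_2+\text{an exponentially small term}.
\]
By \eqref{eq:p12}, all these bounds are exponentially small. This proves \eqref{eq:asleep}.

\subsection{Changing the Observations of the Sleeping Sensors}
Let $(\tau^\circ,L^\circ)$ be the outcome when the radios of $\cU$ are forced off from slot $T$ onwards. Whether this run stops before $T+W$, and what it declares, depend only on $\cG_T$ and the observations of $\cV$. These have the same law under every admissible $\QQ$.

By transitivity, no sensor in $\cV$ can wake a sensor in $\cU$. So the first activation in $\cU$ after slot $T-1$ must be a sensor's own decision, and the actual and forced runs agree before $\sigma_\cU$. Apply \eqref{eq:asleep} to both $\PP_{T,\ell}$ and $\QQ$. For every $j$ and every admissible $\QQ$, we obtain
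\begin{equation}\label{eq:swap}
\PP_{T,\ell}\{\tau<T+W,\ L=j\}\leq\QQ\{\tau<T+W,\ L=j\}+\text{an exponentially small term}.
\end{equation}
Since $N=e^{o(c)}$, it suffices to find, for each $j$, an admissible $\QQ$ that makes the right side exponentially small. As $t_1$ is not feasible, one of two cases holds.

\noindent{\em Case 1: $\Phi_{t_1}(\ell)<a$.} Let $\QQ$ give parameter $0$ to all sensors in $\cU$. Over the $W$ slots, its divergence from $\PP_\infty$ is at most $(1-\epsilon)ac$. By Lemma~\ref{lem:com}, $\QQ\{\tau<T+W\}$ is at most $e^{(1-\epsilon/2)ac}p_1$ plus an exponentially small term. By \eqref{eq:p12}, this is exponentially small.

\noindent{\em Case 2: $\Psi_{t_1}(\ell,\ell',u_1)<b$ for some $\ell'\notin\cB_j$ and $u_1\in[0,t_1]$.} Put $u:=(1-\epsilon)u_1$ and $T':=T+W-\lfloor uc\rfloor\geq T$. For $s\in\cU$, let $\vartheta_s$ attain $H_w(u_1,\theta_s(\ell'))$, with $\vartheta_s=0$ if $\theta_s(\ell')=0$. Let $\QQ$ give sensor $s\in\cU$ the parameter $0$ before $T'$, and $\vartheta_s$ from $T'$ onwards. This law is admissible, because $\lfloor uc\rfloor I(\vartheta_s)\leq(1-\epsilon)wc$ and only sensors in $\cN(\ell)\cup\cN(\ell')$ have non--zero parameters.

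Fix $k\in[T,T+W)$ and put $T_k:=\min\{k,T'\}$. Over slots $T,\ldots,k$, the divergence of $\QQ$ from $\PP_{T_k,\ell'}$ is at most
\[
(T'-T)\sum_{s\in\cV}I_s(\ell)+\lfloor uc\rfloor\Big[\sum_{s\in\cV}K_s(\ell,\ell')+\sum_{s\in\cU}K(\vartheta_s,\theta_s(\ell'))\Big]+2m\bar K .
\]
The last term covers slot $k$ when $k<T'$. Since $T'-T\leq(t-u)c+1$, the whole expression is at most
\[
(1-\epsilon)c\,\Psi_{t_1}(\ell,\ell',u_1)+O(1)\leq(1-\epsilon)bc+O(1).
\]
Under $\PP_{T_k,\ell'}$, the event $\{\tau=k,\ L=j\}$ is a false isolation, and it is contained in $\{\tau\geq T_k\}\subseteq\{\tau\geq T\}$. Its probability given $\{\tau\geq T\}$ is therefore at most $\alpha$. By Lemma~\ref{lem:com},
\[
\QQ\{\tau=k,\ L=j\}\leq e^{(1-\epsilon/2)bc}\alpha+\text{an exponentially small term}.
\]
The sum over the $W=O(c)$ values of $k$ is exponentially small. With \eqref{eq:swap}, this proves \eqref{eq:goal}.\hfill\IEEEQED

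\section{Proof of Theorem~\ref{thm:arl}}\label{app:arl}
Let $E_i$ be the event that some region passes at $i$. We define it from the symbols, whether or not the procedure has already stopped. It depends only on the window at $i$. Let $S_i:=\{\iota>i\}$, which is the sure event for $i\leq0$. For a slot $k$ in block $i+1$,
\begin{equation}\label{eq:surv}
\{\tau\geq k\}=S_{i-1}.
\end{equation}

If region $j$ passes, then the true array has $D_0\geq\ln\gamma+\Delta$. Lemma~\ref{lem:symbols}(ii) and a union bound over $j$ give, for large $c$,
\[
\PP_\infty(E_i)\leq p:=\gamma^{-1}\exp(-c^{3/4}/2).
\]
Hence $\PP_\infty\{\iota\leq i\}\leq ip$, and $\EE_\infty[\tau]\geq\EE_\infty[\iota]\geq1/(2p)\geq\gamma$.

We next show by induction on $i$ that $\PP_\infty(E_i\mid S_{i-1})\leq2p$. Take $c$ so large that $(1-2p)^M\geq1/2$. The event $E_i$ is independent of $S_{i-M}$. The induction hypothesis gives $\PP_\infty(S_{i-1})\geq(1-2p)^{M-1}\PP_\infty(S_{i-M})$. So
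\[
\PP_\infty(E_i\cap S_{i-1})\leq p\,\PP_\infty(S_{i-M})\leq2p\,\PP_\infty(S_{i-1}),
\]
which completes the induction. Consequently,
\begin{equation}\label{eq:lll}
\PP_\infty(S_{i-r})\leq2\,\PP_\infty(S_i)\qquad\text{for all $i$ and }0\leq r\leq M .
\end{equation}

The duty cycle constraint is vacuous if $w=0$, so let $w>0$. A radio is on in block $i+1$ only if some sensor is alert at $i$. By Lemma~\ref{lem:symbols}(ii), this event has probability at most $n\exp(-h_0+O(c^{1/2}\ln c))\leq1/(2\kappa)$. It is independent of $S_{i-M}$. By \eqref{eq:surv} and \eqref{eq:lll}, for each slot $k$ of block $i+1$,
\[
\PP_\infty\{s\text{ is on in slot }k,\ \tau\geq k\}\leq\frac{\PP_\infty(S_{i-M})}{2\kappa}\leq\frac{\PP_\infty\{\tau\geq k\}}{\kappa}.
\]
Summing over $k\leq J$ gives $\dc\leq1/\kappa$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}
Fix $\epsilon\in(0,1)$ and $\ell$. Choose $t_0\leq(1+\epsilon)t^*(\ell)$ that is feasible with some region $j$. Put
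\[
t:=(1+\epsilon)t_0,\qquad r:=\lceil tc/\beta\rceil,\qquad \cV:=\cV_{t_0}(\ell).
\]
Since $t\leq4t_{\max}$, we have $r\leq M$ for large $c$.

Consider $r$ consecutive blocks that lie entirely after the change, the last of which is block $i$. Call this group {\em good} if $|Y_{s,i'}-\theta_s(\ell)|\leq c^{-1/6}$ for all its blocks and all $s\in\cC_j$. By Lemma~\ref{lem:symbols}(i), the group fails to be good with probability at most
\[
Cmr|\Theta_c|\exp(-k_0c^{1/3})=o(1).
\]
We show that region $j$ passes at $i$ if the group is good, whatever the earlier observations are. All terms in \eqref{eq:alert} and in $D$ are non--negative, so we may discard the blocks before the group. Within a good group, replacing the true symbols by $\theta_s(\ell)$ changes the sums below by $O(c^{5/6})=o(c)$.

First, every sensor of $\cV\cap\cC_j$ reports. This is immediate if $w=0$. If $w>0$, a sensor with $t_0I_s(\ell)\geq w$ lies in $\cN(\ell)\subseteq\cC_j$. Its statistic in \eqref{eq:alert} is at least $(1+\epsilon)wc-o(c)\geq h_0$. So it is alert, and it wakes every sensor of $\cC_j$ that it can.

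Let $y$ be compatible. The reporting sensors give
\[
D_0(y)\geq(1+\epsilon)c\,\Phi_{t_0}(\ell)-o(c)\geq\ln\gamma+\Delta .
\]
Now fix $\ell'\notin\cB_j$ and $0\leq v\leq M$. Put $v':=\min\{v,r\}$ and $u:=\min\{v'\beta/c,\ t\}$. The sensors of $\cC_j$ contribute to $D(y;v,\ell')$ as follows.
\begin{itemize}
\item A sensor in $\cV$ contributes at least $c[(t-u)I_s(\ell)+uK_s(\ell,\ell')]-o(c)$.
\item A sensor outside $\cV$ that reports contributes at least $cuK_s(\ell,\ell')-o(c)$. Since $uI_s(\ell)<(1+\epsilon)w$, this is at least $cH_{(1+\epsilon)w}(u,\theta_s(\ell'))-o(c)$.
\item Suppose that a sensor does not report, so that $w>0$. If $v'>0$, apply Lemma~\ref{lem:symbols}(iii) to its last $v'$ entries in $y$. Taking $\theta=0$ gives $cuI(\vartheta)<h_0\leq(1+\epsilon)wc$. Taking $\theta=\theta_s(\ell')$ shows that the sensor contributes at least $cuK(\vartheta,\theta_s(\ell'))\geq cH_{(1+\epsilon)w}(u,\theta_s(\ell'))$. If $v'=0$, this last quantity is $0$ and the bound is trivial.
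\end{itemize}
By \eqref{eq:H}, we have $H_{(1+\epsilon)w}(u,\cdot)=(1+\epsilon)H_w(u/(1+\epsilon),\cdot)$. The contributions therefore sum to at least $(1+\epsilon)c$ times the restriction of $\Psi_{t_0}(\ell,\ell',u/(1+\epsilon))$ to $\cC_j$, less $o(c)$. By Lemma~\ref{lem:basic}(ii),
\[
D(y;v,\ell')\geq(1+\epsilon)bc-o(c)\geq\ln(1/\alpha)+\Delta .
\]
Thus region $j$ passes.

Finally, divide the blocks after the one containing $T$ into consecutive groups of $r$. These groups are independent of each other and of $\cG_T$. The index $G$ of the first good group is geometric, with mean $1+o(1)$. Since $(\tau-T)^+\leq\beta(rG+2)$,
\[
\wadd_\ell\leq\big((1+\epsilon)^2t^*(\ell)+o(1)\big)c .
\]
As $\epsilon$ is arbitrary and $t^*\leq t_{\max}$, the theorem follows.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:pfi}}\label{app:pfi}
Fix $\ell$ and $T$, and let $T$ lie in block $i_T$. By \eqref{eq:surv}, $\{\tau\geq T\}=S_{i_T-2}$. Let $F_i$ be the event that some region $j$ with $\ell\notin\cB_j$ passes at $i$.

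On $F_i$, the true array of that region's cluster satisfies
\[
D(Y;v,\ell)\geq\ln(1/\alpha)+\Delta\qquad\text{for }v=\min\{(i-i_T)^+,M\}.
\]
Every block of the window other than block $i_T$ is i.i.d., with exactly the parameter used for it in $D(Y;v,\ell)$. (Blocks of non--positive index contribute zero.) Block $i_T$ contributes at most $\beta m\bar K=O(c^{2/3})$. Lemma~\ref{lem:symbols}(ii) and a union bound over $j$ give, for large $c$,
\[
\PP_{T,\ell}(F_i)\leq q:=\alpha\exp(-c^{3/4}/2).
\]
A false isolation with $\tau\geq T$ requires $F_i\cap S_{i-1}$ for some $i\geq i_T-1$. Also, $S_{i-1}\subseteq S_{i-M}$, and $F_i$ is independent of $S_{i-M}$. Hence
\[
\PP_{T,\ell}\{\tau<\infty,\ \ell\notin\cB_L\mid\tau\geq T\}\leq q\sum_{i\geq i_T-1}\frac{\PP_{T,\ell}(S_{i-M})}{\PP_{T,\ell}(S_{i_T-2})}.
\]
The first $M$ terms have $i-M\leq i_T-2$. They involve only pre--change observations, and each is at most $2$ by \eqref{eq:lll}. The remaining terms sum to
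\[
\EE_{T,\ell}[(\iota-i_T+1)^+\mid\tau\geq T]\leq\add_\ell/\beta .
\]
This is $O(c^{1/3})$, uniformly in $\ell$, by Theorem~\ref{thm:delay} and Lemma~\ref{lem:basic}(i). Therefore $\pfi\leq q\cdot O(c^{1/2})\leq\alpha$ for large $c$.\hfill\IEEEQED

\end{document}
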